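\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\title{Economic Load Dispatch With Valve-Point Effect Is Polynomial for Three Generators and NP-Hard for Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\maketitle

\begin{abstract}
The economic load dispatch problem (ELDP) with valve-point effect minimizes a sum of quadratic and rectified sine terms under a power balance constraint. Azzam, Selvan, Lef\`evre and Absil approximate it by mixed-integer surrogates in which one integer variable encodes all the valve points of a generator. For a fixed number of generators, each surrogate can be solved in polynomial time. We ask whether the same holds for the ELDP itself, and we find the exact threshold. With three generators, an $\epsilon$-optimal dispatch can be computed in time polynomial in the bit length of the data and in $\log(1/\epsilon)$, even if arbitrarily many generators with purely quadratic cost are added. With four generators, the problem is NP-hard, even for increasing costs. Transmission losses lower the threshold: NP-hardness begins at exactly three generators when the balance is relaxed to a convex inequality, and at exactly two when it is kept as an equality. The algorithm rests on a flatness theorem for the nonconvex sublevel sets of the cost. The reductions make the outputs at nearly tied local minima depend quadratically on a valve index.
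\end{abstract}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{E}{conomic} load dispatch shares a demand among $n$ generating units at least fuel cost. In the standard model of the valve-point effect~\cite{Walters93}, the cost of a unit is a convex quadratic plus a rectified sine, whose zeros are called valve points. When $n$ is part of the input, the resulting problem (ELDP) is NP-hard for an elementary reason: units whose range is a single arch of the sine encode subset sum. This argument says nothing about systems with few units.

Deterministic global methods replace the rectified sine by piecewise-linear functions and call a mixed-integer solver~\cite{Pedroso14,Azzam14,Absil18,VanHoorebeeck22}. The formulation of Azzam \emph{et al.}~\cite{Azzam14} has a distinctive feature. It folds all the arches of a generator onto one by means of a single general integer variable, so that its numbers of variables and constraints do not depend on the number of valve points. For fixed $n$, enumerating the active linear pieces leaves polynomially many convex problems in fixed dimension. Each surrogate can therefore be solved in polynomial time~\cite{Khachiyan00}. It is proved in~\cite{Azzam14} that adaptively refined surrogates yield the optimal value in the limit.

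In this paper, we determine for which $n$ the ELDP is as tractable as its surrogates. Table~\ref{tab:main} gives the answer for the three balance constraints considered in~\cite{Azzam14}. In particular, from four generators on, no rule for placing breakpoints leads to a polynomial-time method unless $\mathrm{P}=\mathrm{NP}$. Losses in relaxed form leave the surrogates polynomial, yet they lower the threshold by one. To our knowledge, the complexity of the ELDP for a fixed number of generators has not been studied before.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.3}
\caption{Complexity of the ELDP with $n$ generators}
\label{tab:main}
\centering
\begin{tabular}{lcc}
\hline
\bfseries Balance constraint & \bfseries Polynomial & \bfseries NP-hard\\ \hline
No losses~\eqref{eq:lossless} & $n\le3$ & $n\ge4$\\
Losses, inequality~\eqref{eq:relaxed} & $n\le2$ & $n\ge3$\\
Losses, equality~\eqref{eq:exact} & $n=1$ & $n\ge2$\\ \hline
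\end{tabular}
\end{table}

The closest results concern integer polynomial minimization in fixed dimension. Quartic objectives are NP-hard in the plane~\cite{Manders78,DeLoera06}. Cubic ones are polynomial in the plane~\cite{DelPia16} and NP-hard over unbounded polyhedra in three variables~\cite{Wei26}. Indefinite quadratic ones were recently shown to be polynomial in every fixed dimension by Ari and Hildebrand~\cite{Ari26} and, independently, by Wei (see~\cite{Wei26}). Neither side of our threshold follows from these results. (i)~At high accuracy, the sine requires exponentially many pieces of bounded degree, or a polynomial of unbounded degree, and this rules out the algorithms above. (ii)~The known hard objectives couple their variables, whereas the lossless ELDP is separable, has convex quadratic terms, and has a single linear coupling constraint.

We borrow several ideas. Encoding a quadratic congruence by lattice points on a parabola goes back to~\cite{Manders78,DeLoera06}. Dyadic cells in which points can be reflected appear in~\cite{Cook92,Ari26}. Playing negative curvature against lattice width appears in~\cite{DelPia23}, and convexification by a diagonal quadratic in~\cite{Androulakis95}. The new ingredients are the dispatch instances of Section~\ref{sec:finer} and a choice of cells on which the amount of nonconvexity is constant up to a bounded factor.

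Section~\ref{sec:problem} fixes the models and the tools. Section~\ref{sec:simple} explains the principle of the reductions on two generators, and Section~\ref{sec:finer} treats three and four. The algorithm is presented and analyzed in Section~\ref{sec:global}, and Section~\ref{sec:conclusion} concludes.

\section{Problem statement}
\label{sec:problem}

The ELDP minimizes $f(p)=\sum_{i=1}^n f_i(p_i)$, where
\begin{equation}
\label{eq:fi}
f_i(p_i)=a_ip_i^2+b_ip_i+c_i+d_i|\sin(e_i(p_i-p_i^{\min}))|,
\end{equation}
with $a_i,d_i\ge0$ and $e_i>0$. The outputs obey the capacity constraints $p_i^{\min}\le p_i\le p_i^{\max}$ and one of the balance constraints
\begin{align}
\textstyle\sum_i p_i&=p_D, \label{eq:lossless}\\
\textstyle\sum_i p_i&\ge p_D+p_L(p), \label{eq:relaxed}\\
\textstyle\sum_i p_i&=p_D+p_L(p). \label{eq:exact}
\end{align}
Here $p_D$ is the demand and $p_L(p)=p^TBp+p^Tb^0+b^{00}$, with $B$ positive semidefinite, is the transmission loss. The convex relaxation~\eqref{eq:relaxed} of~\eqref{eq:exact} is proposed in~\cite{Azzam14} for increasing costs. We assume that the feasible set is nonempty and write $f^*$ for the optimal value.

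The data and a tolerance $\epsilon>0$ are rational numbers written in binary. To \emph{solve} the ELDP is to compute $f^*$ within $\epsilon$, and \emph{polynomial} refers to the total bit length of the input. Thus both $1/\epsilon$ and the number of valve points may be exponentially large.

We use four published results. In the first two, a \emph{formula} is a first-order formula over the reals with a fixed number of variables, built from rational polynomials in dense encoding, whose degrees need not be fixed.
\begin{itemize}
\item[(T1)] Quantifiers can be eliminated from a formula in polynomial time~\cite{Renegar92}. In particular, a subset of $\R$ defined by a formula can be written in polynomial time as a union of intervals with algebraic endpoints.
\item[(T2)] If a formula defines a convex set, one can find an integer point of this set, or decide that there is none, in polynomial time~\cite{Khachiyan00}.
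\item[(T3)] There is an integer $\omega_0$ with the following property. If a compact convex set $K$ in $\R^2$ or $\R^3$ contains no integer point, then some integer vector $z\ne0$ satisfies $z\cdot(k-k')\le\omega_0$ for all $k,k'\in K$. This is Khinchine's flatness theorem; see~\cite{Kannan88}.
\item[(T4)] Given integers $0\le\alpha<\beta$ and $\gamma\ge1$, it is NP-complete~\cite{Manders78} to decide whether
\begin{equation}
\label{eq:qc}
j^2\equiv\alpha\ (\mathrm{mod}\ \beta)\ \text{ for some } j\in\{0,\dots,\gamma\}.
\end{equation}
\end{itemize}

For fixed $n$, hardness under~\eqref{eq:lossless} or~\eqref{eq:relaxed} requires many valve points and high accuracy at once. If there are polynomially many valve points, one can enumerate the arches, replace the sine by a Taylor polynomial and use (T1). If $\sum_id_i/\epsilon$ is polynomially bounded, one surrogate with equally spaced breakpoints is accurate enough, and (T2) applies.

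\section{A first simple reduction}
\label{sec:simple}

A valve-point term can confine a generator to a grid. Suppose that a function on a box is $\Lambda$-Lipschitz in $p_i$ and that $p_i^{\max}-p_i^{\min}$ is a multiple of $h$. With $e_i=\pi/h$ and $d_i=\Lambda h/2$, we have
\[
d_i|\sin(e_i(p_i-p_i^{\min}))|\ge\Lambda\dist(p_i,\,p_i^{\min}+h\Z).
\]
Once this term is added, rounding $p_i$ to the nearest grid point does not increase the function, and the term vanishes there. We say that generator $i$ is \emph{pinned} to the grid. The slope of the added term is at most $\pi\Lambda/2$ in absolute value.

We describe our instances with real coefficients, which can be computed to polynomially many bits in polynomial time. In each instance, the balance determines the optimal last output from the others, strictly within its limits. What remains is to minimize over a box a function that is Lipschitz in the variables and in the data, with a constant of polynomial bit length. Rounding the data to polynomially many bits therefore preserves the gaps obtained below. Translating the outputs makes all limits positive, if desired. Hardness for one value of $n$ extends to larger values by adding generators with fixed output.

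Under~\eqref{eq:exact}, the constraint itself supplies a parabola.

\begin{proposition}
\label{prop:two}
Solving the ELDP with constraint~\eqref{eq:exact} is NP-hard for $n=2$.
\end{proposition}
\begin{IEEEproof}
Take $p_D=0$ and $p_L=p_1^2+p_1$, so that $p_2=p_1^2$. Let $f_2(p_2)=|\sin(\pi(p_2-\alpha+\beta)/\beta)|$ on $[\alpha-\beta,\gamma^2+1]$, and let $f_1$ be a term that pins generator~1 to $\{0,\dots,\gamma\}$. Then $f^*=0$ if~\eqref{eq:qc} holds, and $f^*\ge2/\beta$ otherwise.
\end{IEEEproof}

\section{Finer reductions with increasing costs}
\label{sec:finer}

Under~\eqref{eq:lossless} or~\eqref{eq:relaxed}, the feasible set is convex and the parabola has to come from optimality. We arrange that the best output of one generator is a nonlinear function of the valve index $j$ of another. We then use a single arch of the last generator to cancel, through order four, the dependence of the cost on $j$.

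In both reductions, $N=N_0\gamma^{10}$ for a large absolute integer constant $N_0$. It determines a step $\xi>0$ for which $\xi\gamma^5$ is as small an absolute constant as we wish. We put $\delta=\xi\gamma$, so that
\begin{equation}
\label{eq:small}
\delta,\quad \delta^3/\xi^2,\quad \delta^5/\xi^4\quad\text{are as small as we wish.}
\end{equation}
All constants in $O(\cdot)$ are absolute and independent of $N_0$.

\begin{theorem}[three generators with losses]
\label{thm:three}
Solving the ELDP with constraint~\eqref{eq:relaxed} is NP-hard for $n=3$, even if every $f_i$ is increasing.
\end{theorem}
\begin{IEEEproof}
Let
\[
Y(x)=\frac{4x}{1-2x},\qquad S(y)=y+\frac14-\frac1{(2+y)^2},
\]
so that $S(Y(x))=x+Y(x)-x^2$. At $0$ we have $S=0$, $S'=5/4$, $S''=-3/8$ and $S'''=3/4$. Define $V$ near $0$ by $V(0)=0$ and $V'=S^{-1}$, and write $V_r=V^{(r)}(0)$. Then
\[
V_2=\tfrac45,\qquad V_4=\frac{3S''(0)^2-S'(0)S'''(0)}{S'(0)^5}<0 .
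\]
Consider
\[
G(x,y)=2x^2+\tfrac12y^2-V(x+y-x^2).
\]
On the curve $y=Y(x)$ we have $V'(x+y-x^2)=y$. Hence $G_y=0$ and $G_x=4x-y(1-2x)=0$ there, and $G$ vanishes along the curve. As $G_{yy}(0,0)=1/5$, it follows that near the origin
\begin{equation}
\label{eq:G}
\tfrac1{11}(y-Y(x))^2\le G(x,y)\le\tfrac19(y-Y(x))^2 .
\end{equation}

Put $e_3=\sqrt{-V_4/V_2}$. Define $d_3>0$ and $\theta\in(0,\pi)$ by $d_3\sin\theta=V_2/e_3^2$ and $d_3\cos\theta=-V_3/e_3^3$. The derivatives of orders $2$, $3$ and $4$ of $d_3\sin(\theta+e_3p)$ and of $-V(-p)$ then agree at $0$. So, for suitable constants $b_3$ and $c_3$,
\begin{align*}
f_3(p)&:=b_3p+c_3+d_3\sin(\theta+e_3p)\\
&\phantom{:}=p-V(-p)+O(|p|^5).
\end{align*}
Let $p_3^{\min}=-\theta/e_3$. Let $p_3^{\max}>0$ be a constant so small that it lies on the same arch and $f_3'(p_3^{\max})>0$. On this range, $f_3$ has the form~\eqref{eq:fi} and is concave, hence increasing.

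Let $\xi=1/(2\beta N)$. Generator~1 has cost $p_1+p_1^2$ and is pinned to $\{0,\xi,\dots,\gamma\xi\}$. Generator~2 has cost $p_2+p_2^2/2$ and is pinned to $8\xi^2(\alpha+\beta\Z)$, its limits being the closest grid points that enclose $[0,5\delta]$. Both outputs are $O(\delta)$. Take $p_D=0$ and $p_L=p_1^2$.

Since $f_3$ is increasing, the best third output is $p_3=p_1^2-p_1-p_2=O(\delta)$. Without the pinning terms, the total cost is then $G(p_1,p_2)+O(\delta^5)$, and its gradient is $O(\delta)$. Pinning terms of slope $O(\delta)$ therefore suffice, and $f_1$ and $f_2$ are increasing.

Finally,
\[
Y(\xi j)=8\xi^2(\beta Nj+j^2)+O(\delta^3),
\]
so the distance from $Y(\xi j)$ to the grid of generator~2 is $8\xi^2\dist(j^2-\alpha,\beta\Z)+O(\delta^3)$. By~\eqref{eq:small} and~\eqref{eq:G}, $f^*\le\xi^4$ if~\eqref{eq:qc} holds, and $f^*\ge4\xi^4$ otherwise.
\end{IEEEproof}

Without losses, we need another source of curvature. We take two generators whose valve spacings, $\pi+\xi$ and $\pi$, differ slightly. At the $j$th valve point of the first, the ripple of the second has drifted by $\xi j$, and its best output responds nonlinearly to this drift. A third generator compares the response with a fine grid.

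\begin{theorem}[four generators without losses]
\label{thm:four}
Solving the ELDP with constraint~\eqref{eq:lossless} is NP-hard for $n=4$, even if every $f_i$ is increasing.
\end{theorem}
\begin{IEEEproof}
\emph{The response.} Let $\phi=\pi/6+\sqrt3/4$ and
\[
H(x,y)=(y-\phi-x)^2+|\sin y| .
\]
The function $y\mapsto H(x,y)-y^2/2$ is convex on $\R$. So $H(x,\cdot)$ has a unique minimizer $Y(x)$, and with $V(x)=H(x,Y(x))$,
\begin{equation}
\label{eq:strong}
H(x,y)-V(x)\ge\tfrac12(y-Y(x))^2\qquad(y\in\R).
\end{equation}
For small $x$, the minimizer is the analytic solution of $2(Y-\phi-x)+\cos Y=0$ with $Y(0)=\pi/6$. Differentiation gives
\begin{gather*}
Y'=\frac2{2-\sin Y},\qquad Y''=\frac{4\cos Y}{(2-\sin Y)^3},\\
Y'''=\frac{8\,[3\cos^2Y-\sin Y\,(2-\sin Y)]}{(2-\sin Y)^5}.
\end{gather*}
At $0$ these equal $4/3$, $16\sqrt3/27$ and $128/81$. Write $V_r=V^{(r)}(0)$. From $V'=2(x+\phi-Y)$ we get $V_2=-2/3$ and $V_4=-256/81$, both negative.

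Let $\tau=Y''(0)/4$. Let $\xi$ be the positive root of $\tau\beta N\xi^2=\pi+7\xi/6$, and call this common value $\Pi$. Note that $\xi=\Theta((\beta N)^{-1/2})$. For $0\le j\le\gamma$, define
\[
Z_j=\pi j+\tfrac12(\phi+\xi j+Y(\xi j)).
\]
Taylor expansion gives
\begin{equation}
\label{eq:Zj}
\begin{aligned}
Z_j-Z_0&=\Pi j+\tau\xi^2j^2+O(\delta^3)\\
&=\tau\xi^2(\beta Nj+j^2)+O(\delta^3).
\end{aligned}
\end{equation}

\emph{The cancelling arch.} Consider the sinusoid
\[
R(x)=-V_4\,\xi^{-8}\cos(\xi^2x)+V_3\,\xi^{-6}\sin(\xi^2x).
\]
It is positive on $[-1,1]$. It satisfies $R''(0)=V_4\xi^{-4}$, $R'''(0)=-V_3$, $R^{(4)}(0)=-V_4$, and $R^{(5)}=O(1)$. Let $E$ be $R$ minus its Taylor polynomial of degree two at $0$, and let $T$ be the Taylor polynomial of degree two of $V$ at $0$. For small $x$,
\begin{equation}
\label{eq:cancel}
V(x)-T(x)+E(x)=O(|x|^5),\quad E'(x)=O(x^2).
\end{equation}

\emph{The instance.} Take $p_D=0$ and put
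\[
x=\frac{\xi\,(p_1-\phi)}{\pi+\xi},\qquad \tilde x=-\frac{\xi}{\Pi}\Big(\frac{p_4}3+Z_0\Big).
\]
\begin{enumerate}
\item Generator~1 has cost $2p_1^2-T(x)$ and is pinned to the points $\phi+(\pi+\xi)j$, $0\le j\le\gamma$.
\item Generator~2 has cost $2p_2^2+|\sin p_2|$ on $[0,\pi(\gamma+1)]$.
\item Generator~3 has cost $2p_3^2$ and is pinned to $Z_0+\tau\xi^2(\alpha+\beta\Z)$, its limits being the closest grid points that enclose $[0,5\gamma]$.
\item Generator~4 has cost $-\frac23p_4^2+E(\tilde x)$. Its limits correspond to the two consecutive zeros of $R$ that enclose $\tilde x=0$.
\end{enumerate}
All four costs have the form~\eqref{eq:fi}. Indeed, $a_1>2$, the term $R(\tilde x)$ is one arch of a rectified sine, and
\[
a_4=-\frac23+\frac{|V_4|}{18\,\Pi^2\xi^2}>0 .
\]
The first three outputs are $O(\gamma)$. Hence the balance gives $\tilde x=O(\delta)$, and the limits of generator~4 are never reached.

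\emph{The optimal value.} Let $p_1=\phi+(\pi+\xi)j$, so that $x=\xi j$. Write
\[
p_2=\pi j+y,\qquad u=y-Y(x),\qquad v=p_3-Z_j .
\]
Then $(p_1+p_2)/2=Z_j+u/2$ and $-p_4/3=Z_j+(u+v)/3$. Under the balance constraint,
\[
2\sum_{i=1}^3p_i^2-\tfrac23p_4^2=(p_2-p_1)^2+\tfrac43\Big(p_3-\frac{p_1+p_2}2\Big)^2 .
\]
With $p_3$ on its grid, the total cost is therefore
\[
f=H(x,y)-T(x)+E(\tilde x)+\tfrac43(v-u/2)^2 .
\]
By~\eqref{eq:Zj}, $\tilde x-x=O(\xi(\delta^2+|u|+|v|))$. Since $x$ and $\tilde x$ are $O(\delta)$ and $\xi\le\delta$, \eqref{eq:cancel} yields
\begin{equation}
\label{eq:total}
\begin{aligned}
f={}&H(x,y)-V(x)+\tfrac43(v-u/2)^2\\
&+O\big(\delta^5+\delta^3(|u|+|v|)\big).
\end{aligned}
\end{equation}

If $j$ satisfies~\eqref{eq:qc}, then~\eqref{eq:Zj} allows $u=0$ and $v=O(\delta^3)$, at cost $O(\delta^5)$. Thus $f^*\le\tau^2\xi^4/20$ by~\eqref{eq:small}.

If~\eqref{eq:qc} fails, then $|v|\ge\tau\xi^2-O(\delta^3)$ for every $j$ and every grid value of $p_3$. We combine~\eqref{eq:strong} and~\eqref{eq:total} with the inequalities
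\[
\tfrac12u^2+\tfrac43(v-u/2)^2\ge\tfrac14(u^2+v^2)
\]
and $\lambda|u|\le u^2/8+2\lambda^2$, where $\lambda=O(\delta^3)$, and likewise for $v$. This gives $f\ge v^2/8-O(\delta^5)$. Thus $f^*\ge\tau^2\xi^4/10$ by~\eqref{eq:small}.

Adding the same large number to every $b_i$ makes all costs increasing and does not change $f$ on the feasible set.
\end{IEEEproof}

\section{Global method based on lattice flatness}
\label{sec:global}

Number the generators so that $d_i>0$ exactly for $i\le m$. We treat two cases together: the \emph{lossless case}, with constraint~\eqref{eq:lossless} and $m\le3$, and the \emph{relaxed case}, with constraint~\eqref{eq:relaxed} and $n\le2$.

The least cost of the purely quadratic generators is a convex piecewise-quadratic function of their total output. Its $O(n)$ pieces are rational and are found in polynomial time by the equal incremental cost rule. In the lossless case, we treat each piece in turn as a single generator and discard the infeasible instances. We may thus assume $n\le4$. After a perturbation of the $e_i$ that changes $f$ by at most $\epsilon$, we may also assume that
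\[
\ell_i(p)=e_i(p_i-p_i^{\min})/\pi,\qquad i\le m,
\]
defines a rational affine map $\ell$. We use nothing else about $\ell$, and we denote its linear part by $\ell'$.

Following~\cite{Azzam14}, we separate the index of an arch from the position within it. Let $s(t)=\sin\pi t$ on $[0,1]$, extended to $\R$ by its tangents at $0$ and $1$. This function is concave and of class $C^2$. For $w=(p,t)\in\R^n\times\R^m$, put
\begin{align*}
F(w)&=\sum_{i=1}^n(a_ip_i^2+b_ip_i+c_i)+\sum_{i=1}^md_is(t_i),\\
k(w)&=\ell(p)-t .
\end{align*}
Let $\Omega$ be the product of the capacity box with $[0,1]^m$. Then $f^*$ is the minimum of $F$ over the points of $\Omega$ with $p$ feasible and $k(w)\in\Z^m$.

Write $\kappa_i=-d_is''$. These functions take values in $[0,M]$, where $M=\epsilon+10\sum_id_i$. Choose a rational $\eta\in(0,1]$ of polynomial bit length such that $M\eta^2\le\epsilon$ and the following holds.
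\begin{itemize}
\item[(R)] Suppose that $w$ is within $\eta$ of $\Omega$ in the maximum norm and $k(w)\in\Z^m$. Suppose also that $p$ satisfies~\eqref{eq:lossless} in the lossless case, and is feasible in the relaxed case. Then $F(w)\ge f^*-\epsilon$.
\end{itemize}
Such an $\eta$ is easily computed. We have $s(t_i)\ge|\sin\pi\ell_i(p)|-2\pi\eta$. Clipping $p$ to the capacity box and restoring the balance moves it by at most $2n\eta$ in the $1$-norm, and $f$ has a Lipschitz constant of polynomial bit length near the box.

\subsection{Cells}

Let $L\subseteq\R^m$ be an affine subspace spanned by its integer points, with $\dim L\ge2$. Because $m\le3$, one equation describes it:
\[
L=\{k:u\cdot k=u_0\},\qquad u\in\Z^m,
\]
with $u=0$ when $L=\R^m$. This is the step that fails for $m=4$. In the relaxed case, $u$ is always zero. Let $W$ be the affine space of all $w$ with $k(w)\in L$ that, in the lossless case, also satisfy~\eqref{eq:lossless}. Let $W_0$ be its direction space.

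Given an interval $I$ and a finite set $\mathcal Z\subset I$ containing its endpoints, we approximate the points of $\mathcal Z$ within $\eta$ by rationals. Starting from $I$, we bisect every interval $J$ that has length $|J|>\eta$ and is closer than $20|J|$ to one of these rationals. Only $O(\#\mathcal Z)$ intervals of each length are bisected, and each final interval satisfies
\begin{equation}
\label{eq:whitney}
|J|\le\eta\quad\text{or}\quad\dist(J,\mathcal Z)\ge19|J| .
\end{equation}
We call this the \emph{partition of $I$ around $\mathcal Z$}. The \emph{size} of $J$ is $r=\max(|J|,\eta)$, and its \emph{enlargement} is $J^+=J+[-r,r]$.

Let $\mathcal N=\{\epsilon,2\epsilon,4\epsilon,\dots\}$, ending with the first term that is at least $M$. A \emph{cell} of $L$ is obtained in two steps.

First, for each $i\le n$, choose an interval $I_i$, of size $R_i$, in the partition of the capacity range around its endpoints. For $\nu\in\mathcal N$, compute
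\[
A_\nu=\min\Big\{\sum_i\Big(2a_i+\frac\nu{R_i^2}\Big)x_i^2:\ u\cdot\ell'x=1,\ \sum_ix_i=0\Big\}.
\]
We adopt the conventions $\min\emptyset=\infty$ and $\infty\cdot0=0$. By homogeneity, for every $y\in\R^m$,
\begin{equation}
\label{eq:schur}
\min_{x:\,(x,y)\in W_0}\ \sum_i\Big(2a_i+\frac\nu{R_i^2}\Big)x_i^2=A_\nu(u\cdot y)^2 .
\end{equation}

Second, for each $i\le m$, choose an interval $J_i$, of size $r_i$, in the partition of $[0,1]$ around
\[
\mathcal Z_i=\{0,\tfrac12,1\}\cup\bigcup_{\nu\in\mathcal N}\{t\in[0,1]:\kappa_i(t)=A_\nu u_i^2\}.
\]

The cell is the closed box $C=\prod_iI_i\times\prod_iJ_i$. The cells cover $\Omega$ and can be listed in polynomial time. Let $C^+$ be the product of the enlargements; by~\eqref{eq:whitney}, it lies within $\eta$ of $\Omega$. Let $\kappa_i^-$ and $\kappa_i^+$ be the minimum and maximum of $\kappa_i$ on $J_i^+$.

\begin{proposition}
\label{prop:curvature}
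For every cell, every $i\le m$ and every $\nu\in\mathcal N$,
\[
\kappa_i^+\le\kappa_i^-+\epsilon/r_i^2+\tfrac12\min\{\kappa_i^-,\,|\kappa_i^--A_\nu u_i^2|\}.
\]
\end{proposition}
\begin{IEEEproof}
If $|J_i|\le\eta$, then $\epsilon/r_i^2\ge M$ and the claim is clear. Otherwise $J_i^+$ avoids $\mathcal Z_i$, and by symmetry we may assume $J_i^+\subset(0,\frac12)$. Let $t,t'\in J_i^+$ and $\lambda\in\{0,A_\nu u_i^2\}$. It suffices to show that $|\kappa_i(t')-\kappa_i(t)|\le\frac12|\kappa_i(t)-\lambda|$.

Let $t_0\in[0,\frac12]$ solve $\kappa_i(t_0)=\min(\lambda,\pi^2d_i)$. Then $t_0\in\mathcal Z_i$ and $|\kappa_i(t)-\kappa_i(t_0)|\le|\kappa_i(t)-\lambda|$. By~\eqref{eq:whitney},
\[
\Delta:=|t-t_0|\ge18|J_i|\ge6|t-t'| .
\]
Put $\zeta=\cos(\pi\min(t,t_0))$. We have $\zeta\ge1-2\min(t,t_0)\ge2\Delta$. Between $t$ and $t_0$, the function $\cos(\pi\,\cdot)$ is concave and nonnegative, so its mean is at least $\zeta/2$. Hence
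\[
|\sin\pi t-\sin\pi t_0|\ge\pi\Delta\zeta/2 .
\]
Between $t$ and $t'$, the same function is at most $\zeta+\pi\Delta/6\le3\zeta/2$. Hence $|\sin\pi t'-\sin\pi t|\le\pi\Delta\zeta/4$. Multiplying both bounds by $\pi^2d_i$ finishes the proof.
\end{IEEEproof}

The Hessian of $F$ on $W$ may be nearly singular, so it is not enough to know each $\kappa_i$ up to a constant factor. The next statement shows that the finer control in Proposition~\ref{prop:curvature} is enough. It relies on the form~\eqref{eq:schur} having rank at most one.

\begin{proposition}
\label{prop:stability}
Let $A\in[0,\infty]$, $\mu_i>0$, $\kappa_i^-\ge0$ and
\[
\kappa_i^+\le\kappa_i^-+\mu_i+\tfrac12\min\{\kappa_i^-,\,|\kappa_i^--Au_i^2|\}.
\]
If $A(u\cdot y)^2+\sum_i(\mu_i-\kappa_i^-)y_i^2\ge0$ for all $y$, then $A(u\cdot y)^2+\sum_i(6\mu_i-\kappa_i^+)y_i^2\ge0$ for all $y$.
\end{proposition}
\begin{IEEEproof}
Suppose first that $A$ is finite. Replacing $u$ by $\sqrt A\,u$, we may take $A=1$. If $\kappa_i^-\le\mu_i$, then $\kappa_i^+\le\frac52\mu_i$, so $6\mu_i-\kappa_i^+\ge3\mu_i$. At most one index $j$ has $\kappa_j^->\mu_j$, since two such indices would support a vector $y\perp u$ that violates the hypothesis. If there is none, we are done.

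Otherwise put $\rho=\kappa_j^--\mu_j>0$ and $\sigma=u_j^2-\rho$. The hypothesis at the $j$th unit vector gives $\sigma\ge0$. As $\kappa_j^-=\rho+\mu_j$ and $|\kappa_j^--u_j^2|\le\sigma+\mu_j$, we obtain
\[
\kappa_j^+-6\mu_j\le\rho':=\rho+\tfrac12\min(\rho,\sigma).
\]
Write $g=\sum_{i\ne j}u_iy_i$ and $h=\sum_{i\ne j}\mu_iy_i^2$. The hypothesis implies
\[
(u_jy_j+g)^2-\rho y_j^2+h\ge0\quad\text{for all }y_j,
\]
and it suffices to prove this inequality with $\rho'$ and $3h$ in place of $\rho$ and $h$. If $\sigma=0$, then $\rho'=\rho$ and this is clear. If $\sigma>0$, minimizing over $y_j$ turns the known inequality into $h\ge g^2\rho/\sigma$, and the desired one into $3h\ge g^2\rho'/(u_j^2-\rho')$. The latter follows from $\rho'\le3\rho/2$ and $u_j^2-\rho'\ge\sigma/2$.

Now let $A=\infty$. The hypothesis and the conclusion then concern only $u^\perp$. Replace $\mu$ by $\theta\mu$ with $\theta>1$. The diagonal form in the hypothesis becomes positive definite on $u^\perp$. By Finsler's lemma, the hypothesis then holds for all large finite $A$, and so does the bound on $\kappa_i^+$. Apply the finite case, restrict to $u^\perp$, and let $\theta\to1$.
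\end{IEEEproof}

\subsection{Flatness of sublevel sets}

We use coordinates on $L$ in which $L\cap\Z^m$ becomes $\Z^{\dim L}$. They are computed from a Hermite normal form. Let $\omega=337\,\omega_0$. A subset of $L$ is \emph{flat} if $z\cdot k$ varies by at most $\omega$ on it, for some integer vector $z\ne0$ in these coordinates. Within a cell, sublevel sets of $F$ obey an analogue of (T3), although they need not be convex or connected.

\begin{proposition}
\label{prop:flat}
Let $C$ be a cell of $L$. Let $X\subseteq C\cap W$ be a nonempty compact set on which $p$ is feasible and $F\le\Psi$. If $k(X)$ is not flat, then $f^*\le\Psi+2\epsilon$.
\end{proposition}
\begin{IEEEproof}
For $v=(x,y)$, define
\begin{align*}
\|v\|^2&=\textstyle\sum_ix_i^2/R_i^2+\sum_iy_i^2/r_i^2,\\
Q_\nu(v)&=\textstyle\sum_i2a_ix_i^2-\sum_i\kappa_i^-y_i^2+\nu\|v\|^2 .
\end{align*}
Since $r_i\le1$, the form $Q_\nu$ is nonnegative when $\nu\ge M$. Let $\nu$ be the smallest element of $\mathcal N$ for which $Q_\nu\ge0$ on $W_0$.

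We first bound the nonconvexity of $F$. By~\eqref{eq:schur} and Proposition~\ref{prop:curvature}, the hypotheses of Proposition~\ref{prop:stability} hold with $A=A_\nu$ and $\mu_i=\nu/r_i^2$. Its conclusion and~\eqref{eq:schur} give
\begin{equation}
\label{eq:semiconvex}
v^T\nabla^2F(w)\,v\ge-6\nu\|v\|^2\qquad(w\in C^+,\ v\in W_0).
\end{equation}

Next we find $w'\in C^+\cap W$ with
\begin{equation}
\label{eq:descent}
F(w')\le\Psi+\epsilon-\nu/4 .
\end{equation}
Pick $\bar w\in X$. If $\nu=\epsilon$, take $w'=\bar w$. Otherwise some $v\in W_0$ with $\|v\|=1$ has $Q_{\nu/2}(v)<0$. In the relaxed case, $W_0$ is the whole space and the $x$-part of $Q_{\nu/2}$ is nonnegative, so we choose $v$ with $x=0$. Now $v^T\nabla^2F\,v\le-\nu/2$ throughout $C^+$, and $\bar w\pm v\in C^+$. Hence
\[
F(\bar w+v)+F(\bar w-v)\le2F(\bar w)-\nu/2,
\]
and one of these two points satisfies~\eqref{eq:descent}.

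By~\eqref{eq:semiconvex}, the function $U(w)=F(w)+3\nu\|w-w'\|^2$ is convex on $C^+\cap W$. For $w\in X$, each of the at most seven coordinates contributes at most $4$ to $\|w-w'\|^2$. So $U\le\Psi+84\nu$ on $X$, and hence on $\conv X$. Since $336/4=84$, convexity and~\eqref{eq:descent} give $F\le U\le\Psi+\epsilon$ on
\[
K=\tfrac{336}{337}\,w'+\tfrac1{337}\conv X\ \subseteq\ C^+\cap W .
\]
The compact convex set $k(K)\subset L$ has width greater than $\omega_0$ in every nonzero integer direction. By (T3), some $w\in K$ has $k(w)\in\Z^m$. In the relaxed case, its component $p$ is a convex combination of feasible points, hence feasible. In both cases (R) applies, and $f^*\le F(w)+\epsilon\le\Psi+2\epsilon$.
\end{IEEEproof}

\subsection{The algorithm}

Replacing $s$ by a Taylor polynomial with rounded coefficients gives a rational polynomial $\tilde F$, of polynomial degree and bit length, with $|\tilde F-F|\le\epsilon$ on $\Omega$. For a rational target value $\Phi$ and an affine subspace $L$ of any dimension, let
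\[
X_L=\{w\in\Omega:\ p\text{ feasible},\ k(w)\in L,\ \tilde F(w)\le\Phi+\epsilon\}.
\]
Algorithm~\ref{al:test} branches on lattice hyperplanes in the manner of Lenstra~\cite{Lenstra83}. It stops on lines, where no convexity is needed.

\begin{algorithm}
\caption{$\mathrm{Test}(L)$ for a target value $\Phi$}
\label{al:test}
\begin{algorithmic}[1]
\IF{$\dim L\le1$}
  \STATE return whether $k(X_L)$ contains an integer point \label{step:line}
\ENDIF
\FOR{each cell $C$ of $L$ that meets $X_L$}
  \IF{$k(X_L\cap C)$ is not flat}
    \STATE return true \label{step:wide}
  \ENDIF
  \STATE $z\gets$ a primitive integer vector that witnesses flatness
  \FOR{each integer value $j$ of $z\cdot k$ on $k(X_L\cap C)$}
    \STATE if $\mathrm{Test}(\{k\in L:z\cdot k=j\})$ is true, return true
  \ENDFOR
\ENDFOR
\STATE return false
\end{algorithmic}
\end{algorithm}

\begin{theorem}[polynomial-time global solution]
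\label{thm:poly}
The ELDP with constraint~\eqref{eq:lossless} can be solved in polynomial time if at most three generators have $d_i>0$. A rational feasible $p$ with $f(p)\le f^*+\epsilon$ can then also be found in polynomial time. The ELDP can be solved in polynomial time under~\eqref{eq:relaxed} if $n\le2$, and under~\eqref{eq:exact} if $n=1$.
\end{theorem}
\begin{IEEEproof}
In the lossless and relaxed cases, we claim that
\[
f^*\le\Phi\ \Longrightarrow\ \mathrm{Test}(\R^m)\text{ is true}\ \Longrightarrow\ f^*\le\Phi+4\epsilon .
\]
Suppose that $f^*\le\Phi$, and let $w^*$ be an optimal point with $k(w^*)\in\Z^m$. It belongs to $X_L$ whenever $k(w^*)\in L$. If $\dim L\le1$, step~\ref{step:line} returns true. Otherwise some cell contains $w^*$. For this cell, either step~\ref{step:wide} returns true or one of the listed hyperplanes contains $k(w^*)$. The first implication follows by induction on $\dim L$. For the second, note that $F\le\Phi+2\epsilon$ on every $X_L$. A positive answer in step~\ref{step:line} thus gives $f^*\le\Phi+2\epsilon$, and one in step~\ref{step:wide} gives $f^*\le\Phi+4\epsilon$ by Proposition~\ref{prop:flat}.

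We now bound the running time. Step~\ref{step:line}, the test whether $C$ meets $X_L$, and the listing of the at most $\omega+1$ values $j$ are covered by (T1). The real vectors $z$ such that
\[
z\cdot(k(w)-k(\tilde w))\le\omega\quad\text{for all }w,\tilde w\in X_L\cap C
\]
form a symmetric convex set defined by a formula. Applying (T2) to its intersection with each half-space $z_i\ge1$ decides flatness and finds a witness, which we divide by the greatest common divisor of its entries. So each call takes polynomial time, apart from polynomially many recursive calls on inputs of polynomial length. The recursion has depth at most two.

Bisection on $\Phi$, keeping a rejected lower end and an accepted upper end, locates $f^*$ within $5\epsilon$. Starting from a suitable constant fraction of the prescribed tolerance solves the problem.

To obtain a dispatch in the lossless case, halve the capacity intervals in turn while keeping $f$ fixed. This is allowed because $\ell$ may be any rational affine map. Each time, retain a feasible half with the smallest computed optimal value. After polynomially many steps, $f$ varies by at most $\epsilon/2$ on the remaining box, and we output any rational feasible point in it. If the values are computed within $\epsilon$ divided by a suitable polynomial, the accumulated loss is at most $\epsilon/2$. The output of the aggregated generator is distributed by the equal incremental cost rule.

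Finally, under~\eqref{eq:exact} with $n=1$, either there are at most two feasible points, at which $f$ can be evaluated, or the constraint holds identically and coincides with~\eqref{eq:relaxed}.
\end{IEEEproof}

Together with Proposition~\ref{prop:two} and Theorems~\ref{thm:three} and~\ref{thm:four}, this establishes every entry of Table~\ref{tab:main}.

\section{Conclusion}
\label{sec:conclusion}

The surrogates of~\cite{Azzam14} are polynomial for every fixed number of generators. Unless $\mathrm P=\mathrm{NP}$, the lossless ELDP that they approximate is polynomial only up to three. With three valve indices, a plane of indices is cut out by one equation, so the quadratic costs couple the ripples through a form of rank at most one. This keeps the nonconvexity under control on polynomially many cells. A fourth generator is enough to encode a quadratic congruence, and losses reduce the number needed.

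These are worst-case statements. The hard instances for~\eqref{eq:lossless} and~\eqref{eq:relaxed} combine exponentially many valve points with an exponentially small tolerance, as they must by Section~\ref{sec:problem}. They are thus compatible with the short solution times reported in~\cite{Azzam14} for turbines with few valves. Algorithm~\ref{al:test} relies on quantifier elimination and has not been implemented. We do not know whether convex mixed-integer quadratic subproblems alone can achieve the same guarantee for three generators.

\end{document}
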